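# On the Price of Cooperation in Diffusion Learning with Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the steady-state excess-risk of a diffusion network of $N$ nodes with that of one node learning alone. The nodes share an $L$-smooth, strongly convex risk, and the gradient noise is additive, Gaussian and i.i.d.

In stationary environments, with a primitive symmetric combination matrix and step-size $\mu\le 1/(40L)$, adapt-then-combine diffusion multiplies the excess-risk by at most $1+O(\mu L\Psi\log^2N)$. Here $\Psi$ is an explicit spectral quantity that can stay bounded as the spectral gap vanishes. Neither the condition number nor the dimension enters. Once $\mu L\Psi$ exceeds a constant, some problem attains a factor of order $\mu L\Psi$ on every vertex-transitive network, and on the Metropolis star, where $\Psi\asymp N$.

Under random-walk drift, no such bound holds. A single example with condition number $\kappa$ makes cooperation worse by a factor of order $\sqrt\kappa$, whatever step-size the network uses. It applies to every doubly-stochastic combination step that removes a fixed fraction of the gradient noise.

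## 1. Introduction

A stochastic gradient learner with a constant step-size keeps fluctuating around the minimizer of its risk. The resulting excess-risk is what it pays for remaining able to adapt. In a diffusion network, learners average their iterates with those of their neighbors in order to reduce these fluctuations.

Towfic, Chen and Sayed [1, Theorem 3] compared three strategies for nodes with a common strongly convex risk: adapt-then-combine (ATC), combine-then-adapt (CTA), and no cooperation. For doubly-stochastic weights in a stationary environment, they obtained the ordering

$$\mathrm{ER}_{\rm ATC}\le \mathrm{ER}_{\rm CTA}\le \mathrm{ER}_{\rm ind}.\tag{1}$$

Their argument replaces the risk by its quadratic approximation at the minimizer. It therefore describes the limit of small step-sizes for a fixed risk and a fixed network.

Later work made this limit precise. Chen and Sayed [2] derived the steady-state error to first order in the step-size. Versini, Mangold and Dieuleveut [4], building on [3], expanded the stationary bias and variance. The remainders depend on the strong convexity, on higher derivatives, and on the network.

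A second line of work looks beyond the spectral gap. Vogels, Hendrikx and Jaggi [5] introduced an effective number of neighbors, and Takezawa, Koloskova and Stich [6] gave rates involving all eigenvalues of the combination matrix. For non-quadratic risks these are upper bounds over a class of problems. A smaller upper bound for the network does not imply that it beats a single learner on a given problem.

We ask how much of (1) remains true for the exact excess-risk, uniformly over convex risks. For additive Gaussian noise, the answer has two parts.

- In stationary environments with symmetric weights and $\mu L\le1/40$, the harm that ATC can do is bounded in terms of $\mu L$ and the local spectrum of the network (Theorem 1). On vertex-transitive networks, the bound is attained up to $O(\log^2N)$ once $\mu L\Psi$ is large (Theorem 2).
- Under concept drift, the harm can be of order $\sqrt\kappa$, even on a complete graph with the best step-size (Theorem 3).

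We know of no earlier comparison of this kind that is uniform over non-quadratic risks.

Several of our tools are classical. Testing a gradient against averages of past iterates is the idea behind Zames–Falb multipliers [7]. Representing averaging by random copying comes from the voter model [8]. Local spectral measures are used in [9, 10]. Our examples resemble two-temperature systems in physics, where cooling one reservoir can raise the energy [11].

## 2. Problem Formulation and Algorithm

There are $N\ge2$ nodes. At time $i$, all of them have the risk $J(w-w_i^o)$, where $J:\mathbb R^M\to\mathbb R$ attains its minimum $J(0)=0$. Node $k$ can evaluate

$$\widehat\nabla_{k,i}(w)=\nabla J(w-w_i^o)+v_{k,i}.$$

Let $A=(a_{\ell k})$ be a doubly-stochastic matrix with non-negative entries. The two diffusion strategies, without gradient exchange, are

$$w_{k,i}=\sum_\ell a_{\ell k}\big[w_{\ell,i-1}-\mu\widehat\nabla_{\ell,i}(w_{\ell,i-1})\big]\qquad\text{(ATC)}$$

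$$\phi_{k,i-1}=\sum_\ell a_{\ell k}w_{\ell,i-1},\qquad w_{k,i}=\phi_{k,i-1}-\mu\widehat\nabla_{k,i}(\phi_{k,i-1})\qquad\text{(CTA)}$$

The choice $A=I$ gives non-cooperative processing. From deterministic initial conditions, the steady-state network excess-risk is

$$\mathrm{ER}(\mu)=\lim_{i\to\infty}\frac1N\sum_{k=1}^N\mathbb E\,J(w_{k,i-1}-w_i^o).$$

The subscripts ATC, CTA and ind indicate the strategy. We write $|\cdot|$ for the Euclidean norm. Constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, are absolute unless stated otherwise.

## 3. Excess-Risk, Energy Relation, and Main Assumptions

**Assumption 1.** $J$ is twice continuously differentiable and $\lambda I\le\nabla^2J\le LI$ with $\lambda>0$. We set $\kappa=L/\lambda$.

**Assumption 2.** The vectors $v_{k,i}$ are i.i.d. $\mathcal N(0,R_v)$ over nodes and time.

**Assumption 3.** $w_i^o=w_{i-1}^o+q_i$, where the $q_i$ are i.i.d. $\mathcal N(0,Q)$ and independent of the gradient noise. The environment is *stationary* if $Q=0$.

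These assumptions are a special case of those in [1]. We use the standard consequences of Assumption 1 [12, §2.1]:

$$J(x)\ge\tfrac\lambda2|x|^2,\qquad |\nabla J(x)|^2\le2LJ(x),\qquad \nabla J(x)^{\mathsf T}x\ge J(x)+\tfrac1{2L}|\nabla J(x)|^2.\tag{2}$$

By the second inequality, $\sqrt J$ is $\sqrt{L/2}$-Lipschitz.

A *field* is a square-integrable family $x=(x_{k,i})$, $i\in\mathbb Z$, that is stationary in time jointly with all the randomness under consideration. For fields, define

$$\langle x,y\rangle=\frac1N\sum_k\mathbb E\,x_{k,i}^{\mathsf T}y_{k,i},\qquad \mathcal J(x)=\frac1N\sum_k\mathbb E\,J(x_{k,i}),\qquad (\mathsf Px)_{k,i}=\sum_\ell a_{\ell k}x_{\ell,i-1},$$

and $\|x\|^2=\langle x,x\rangle$. Jensen's inequality gives $\|\mathsf Px\|\le\|x\|$ and $\mathcal J(\mathsf Px)\le\mathcal J(x)$.

Put $\xi_{k,i}=-\mu v_{k,i}-q_{i+1}$. The ATC error $e_{k,i}=w_{k,i-1}-w_i^o$ obeys

$$e=\mathsf P(e-\mu g+\xi),\qquad g_{k,i}=\nabla J(e_{k,i}).\tag{3}$$

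For $\mu<2/L$, each update is a strict contraction. Hence (3) has a unique stationary solution, which is a function of past perturbations and attracts all other solutions in mean square. From now on $e$ denotes this solution, so that $\mathrm{ER}_{\rm ATC}=\mathcal J(e)$.

For CTA, the vectors $\phi_{k,i-1}-w_i^o$ also obey (3). Therefore

$$\mathrm{ER}_{\rm CTA}=\mathcal J(e-\mu g+\xi)\ge\mathcal J(e)=\mathrm{ER}_{\rm ATC}.\tag{4}$$

So the first inequality in (1) is exact, and our lower bounds for ATC also hold for CTA.

Convexity gives, for every field $z$,

$$\langle g,e-z\rangle\ge\mathcal J(e)-\mathcal J(z).\tag{5}$$

The next lemma controls the left side.

**Lemma 1 (Energy relation).** *Let the fields $z,f,\eta$ satisfy $z=\mathsf P(z-\mu f+\xi-\eta)$, where $\eta_i$ is centered and independent of $(e_i,z_i,f_i)$. Then*

$$\langle g-f,e-z\rangle\le\frac\mu2\|g-f\|^2+\frac1{2\mu}\|\mathsf P\eta\|^2,\tag{6}$$

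*with equality if $A=I$.*

*Proof.* The field $x=e-z$ is the sum of the orthogonal fields $\mathsf P(x-\mu(g-f))$ and $\mathsf P\eta$. Thus $\|x\|^2\le\|x-\mu(g-f)\|^2+\|\mathsf P\eta\|^2$, with equality if $A=I$. Expanding the square gives (6). ∎

## 4. Stationary Environments

**Assumption 4.** $A$ is symmetric, and $\sigma=\|A-\mathbf 1\mathbf 1^{\mathsf T}/N\|_2<1$.

Let $\gamma_j=2^{-j}$, and let $n$ be the largest integer with $\gamma_n\ge1-\sigma$. Let $\Pi_j$ be the orthogonal projection onto the eigenvectors of $A$ whose eigenvalues have modulus at least $1-\gamma_j$. Then $\Pi_0=I$ and $\Pi_{n+1}=\mathbf 1\mathbf 1^{\mathsf T}/N$. Define

$$d_j=\max_k(\Pi_j)_{kk},\qquad \Psi=\max_{0\le j\le n}2^jd_j^2,\qquad \Phi=\sum_{j=0}^n2^{j/2}d_j.$$

The number $d_j$ is the largest share of a node's noise carried by modes that survive about $2^j$ combination steps. We have

$$1\le\Psi\le\Phi^2\le(2\log_2N+5)^2\,\Psi.\tag{7}$$

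For the last inequality, note that $1/N\le d_j\le1$. The terms of $\Phi$ with $j\le n-2\log_2N$ therefore sum to at most $4\cdot2^{n/2}/N\le4\sqrt\Psi$. Each remaining term is at most $\sqrt\Psi$.

**Theorem 1 (Uniform comparison with no cooperation).** *Let Assumptions 1–4 hold with $Q=0$, and let $\mu L\le1/40$. Then*

$$\boxed{\mathrm{ER}_{\rm ATC}(\mu)\le\big(1+C\mu L\,\Phi^2\big)\,\mathrm{ER}_{\rm ind}(\mu)}$$

*Proof.* See Appendix A. ∎

The factor does not involve $\kappa$, $M$, $R_v$, or third derivatives of $J$. It can also be close to one on networks with a very small spectral gap.

**Corollary 1 (Weights bounded below).** *In Theorem 1, suppose that all diagonal entries of $A$, and all its non-zero entries, are at least $a_{\min}>0$. Then*

$$\mathrm{ER}_{\rm ATC}(\mu)\le\Big(1+\frac{C\mu L\log^2N}{a_{\min}}\Big)\mathrm{ER}_{\rm ind}(\mu).$$

*Proof.* By (7), it suffices to show $d_j\le4\sqrt{\gamma_j/a_{\min}}$ for $j\le n$. We use a path argument as in [9]. If a vector $\varphi$ changes by $\Delta$ along a simple path with $p$ edges, then $\varphi^{\mathsf T}(I-A)\varphi\ge a_{\min}\Delta^2/p$.

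All eigenvalues of $A$ are at least $2a_{\min}-1$. A unit vector orthogonal to $\mathbf 1$ has two entries differing by at least $N^{-1/2}$. Hence $1-\sigma\ge a_{\min}/N^2$.

The claim is now immediate if $\gamma_j\ge2a_{\min}$ or $d_j\le4/N$. Otherwise, let $k$ attain $d_j$, and let $\varphi$ be the $k$-th column of $\Pi_j$, normalized to unit length. Then $\varphi_k=\sqrt{d_j}$ and $\varphi^{\mathsf T}(I-A)\varphi\le\gamma_j$. Fewer than $4/d_j<N$ entries exceed $\sqrt{d_j}/2$. So $\varphi$ drops by at least $\sqrt{d_j}/2$ along a path with at most $4/d_j$ edges, which gives $\gamma_j\ge a_{\min}d_j^2/16$. ∎

We now show how far Theorem 1 can be improved. Call $A$ *vertex-transitive* if the permutations of the nodes that preserve $A$ act transitively. The *Metropolis star* is the star on $N\ge3$ nodes with the Metropolis weights of [1], namely $1/(N-1)$ on each edge. Its eigenvalues are $1$, $-1/(N-1)$, and $1-1/(N-1)$ with multiplicity $N-2$.

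**Theorem 2 (Cooperation can raise the excess-risk).** *Let $A$ satisfy Assumption 4 and be either vertex-transitive or a Metropolis star. Let $\mu L<2$ and $\mu L\Psi\ge C$. Then there is a problem satisfying Assumptions 1–3 with $Q=0$, whose dimension and condition number depend on $A$ and $\mu L$, for which*

$$\boxed{\mathrm{ER}_{\rm CTA}(\mu)\ge\mathrm{ER}_{\rm ATC}(\mu)\ge c\,\mu L\Psi\;\mathrm{ER}_{\rm ind}(\mu)>0}$$

*Proof.* See Appendix B.3. ∎

When both theorems apply, the supremum of $\mathrm{ER}_{\rm ATC}/\mathrm{ER}_{\rm ind}$ over all problems lies between $c\mu L\Psi$ and $C\mu L\Phi^2$. Table 1 evaluates these quantities from the explicit eigenvalues of four networks.

**Table 1.** Orders of magnitude, for $0<\gamma\le1$.

| Network | $1/(1-\sigma)$ | $\Psi$ | $\Phi^2$ |
|---|---|---|---|
| Complete graph, edge weight $\gamma/N$ | $1/\gamma$ | $1/\gamma$ | $1/\gamma$ |
| Square two-dimensional torus, edge weight $\gamma/5$ | $N/\gamma$ | $1/\gamma$ | $1/\gamma$ |
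| Ring, edge weight $\gamma/3$ | $N^2/\gamma$ | $1/\gamma$ | $(\log^2N)/\gamma$ |
| Metropolis star | $N$ | $N$ | $N$ |

The bounds match up to constants in every row except the ring. The torus shows that the spectral gap is not the governing parameter. On a large Metropolis star with $\mu=1/(40L)$, cooperation can *multiply* the excess-risk by a factor of order $N$, whereas first-order analysis predicts division by $N$.

## 5. Non-Stationary Environments

The combination step reduces gradient noise but cannot reduce the drift, which is common to all nodes. This difference rules out an analogue of Theorem 1.

**Theorem 3 (Price of cooperation under concept drift).**

*(a) Fix $\theta\in(0,1)$. There are $\delta,c,\kappa_0>0$, depending only on $\theta$, with the following property. For every $\kappa\ge\kappa_0$ and $0<\mu<2/L$, there is a problem of dimension $2\lceil\kappa\rceil+1$ satisfying Assumptions 1–3 such that*

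$$\mathrm{ER}_{\rm CTA}(\mu')\ge\mathrm{ER}_{\rm ATC}(\mu')\ge c\sqrt\kappa\;\mathrm{ER}_{\rm ind}(\mu)>0\tag{8}$$

*for every $0<\mu'\le(1+\delta)\mu$ and every doubly-stochastic $A$, of any size, with $\frac1N\sum_{\ell,k}a_{\ell k}^2\le\theta$. If $\mu=2/((1+\delta)L)$, then (8) holds for every $\mu'>0$.*

*(b) Under Assumptions 1–3, for every doubly-stochastic $A$ and $0<\mu<2/L$,*

$$\mathrm{ER}_{\rm ATC}(\mu/2)\le4\sqrt\kappa\;\mathrm{ER}_{\rm ind}(\mu).$$

*Proof.* Part (a) is proved in Appendix B.4. Part (b) is a routine use of the energy relation.

Let $T(\mu)=\frac12(\mu\operatorname{Tr}R_v+\mu^{-1}\operatorname{Tr}Q)$. Lemma 1 with $z=f=0$ and $\eta=\xi$ gives $\langle g,e\rangle\le\frac\mu2\|g\|^2+T(\mu)$. Apply this at the step-size $\mu/2\le1/L$ and use the last inequality in (2). We obtain $\mathrm{ER}_{\rm ATC}(\mu/2)\le T(\mu/2)\le2T(\mu)$.

For $A=I$ the relation is an equality. Hence $T(\mu)\le\|g\|\,\|e\|\le2\sqrt\kappa\,\mathrm{ER}_{\rm ind}(\mu)$, by (2). ∎

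With $\theta=1/2$, part (a) covers $A=\mathbf 1\mathbf 1^{\mathsf T}/N$, which is the centralized benchmark of [1]. The other benchmark there averages independent learners without feeding the average back [13]. By Jensen's inequality, its excess-risk is at most $\mathrm{ER}_{\rm ind}$. In our example it therefore beats the optimally tuned centralized recursion by a factor of at least $c\sqrt\kappa$, for every $N\ge2$.

**Remark.** The update in [1] uses the risk at time $i-1$, so its error is evaluated after one more independent drift increment. This makes no difference when $Q=0$. In general it can only raise the excess-risk, by Jensen's inequality. It multiplies $\mathrm{ER}_{\rm ind}$ by at most $(1+\mu L)^2$, because $\mathbb EJ(e_i-q_{i+1})\le\mathbb EJ(e_i+\xi_i)=\mathbb EJ(e_{i+1}+\mu g_i)$ and $\sqrt J$ is Lipschitz. So part (a) holds under either convention.

## 6. General Discussion

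Both lower bounds use the same mechanism. The parameter has two high-dimensional blocks, and the risk rises steeply when a weighted sum of their norms exceeds a budget. Noise pushes both blocks outward, so they compete for the budget. For a single learner, the two pressures balance at a place where the risk is small.

Cooperation weakens one pressure more than the other. The second block then expands into a region where the risk is larger. In Theorem 2, the reduction is unequal because the blocks relax on different time scales, over which the network averages by different amounts. In Theorem 3, it is unequal because one block is driven by the drift.

These results are consistent with [1, 2, 4], where the problem and the network are fixed as $\mu\to0$. Our examples depend on $\mu$, are high-dimensional and ill-conditioned, and have unoptimized constants.

Three gaps remain. We have not removed the factor $\log^2N$ between Theorems 1 and 2. We have no matching lower bound for general inhomogeneous networks. Finally, Theorem 1 concerns ATC only, and its proof uses the additive Gaussian noise model.

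## 7. Conclusion

The advantage of cooperation in (1) is not an exact inequality for convex risks. For stationary problems with additive Gaussian noise and symmetric weights, the comparison between ATC and no cooperation holds up to a factor $1+o(1)$ whenever $\mu L\Phi^2\to0$. On vertex-transitive networks it fails by an unbounded factor whenever $\mu L\Psi\to\infty$. Under concept drift it can fail by a factor of order $\sqrt\kappa$, even after the step-size is tuned.

## Appendix A. Proof of the Uniform Comparison

Write $\mathcal E=\mathrm{ER}_{\rm ind}$, $\mathcal E'=\mathrm{ER}_{\rm ATC}$ and $G=2L\mathcal E$. Since $Q=0$, the $\xi_{k,i}$ are i.i.d. $\mathcal N(0,S)$ with $S=\mu^2R_v$.

We construct a field that follows the network's noise closely and is an average of non-cooperative learners. Its risk is then controlled by $\mathcal E$, and we compare $e$ with it.

### A.1. A single learner in continuous time

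Let $B$ be a two-sided Brownian motion with covariance $S$ per unit time. Let $(u_t)_{t\in\mathbb Z}$ be the stationary solution of

$$u_{t+1}=u_t-\mu\nabla J(u_t)+B(t+1)-B(t).$$

Then $\mathbb EJ(u_t)=\mathcal E$ and $\mathbb E|\nabla J(u_t)|^2\le G$. For real $\tau$ and $t=\lfloor\tau\rfloor$, set

$$U(\tau)=u_t-(\tau-t)\mu\nabla J(u_t)+B(\tau)-B(t).$$

For $\Delta>0$ we have

$$U(\tau+\Delta)-U(\tau)=B(\tau+\Delta)-B(\tau)-\mu F,\qquad \mathbb E|F|^2\le\Delta^2G,\tag{9}$$

where $F=\int_\tau^{\tau+\Delta}\nabla J(u_{\lfloor s\rfloor})\,ds$.

Moreover, $U(\tau)$ equals $(t+1-\tau)\mu\nabla J(u_t)$ plus the conditional mean of $u_{t+1}$ given the increments of $B$ up to $\tau$. Jensen's inequality and the Lipschitz bound on $\sqrt J$ give

$$\mathbb EJ(U(\tau))\le(1+\mu L)^2\mathcal E.\tag{10}$$

A *virtual learner* consists of a clock $\tau$ modulo one and a history of increments of $B$. These determine its position $U(\tau)$. To *advance it by $\Delta$ with increment $\omega$* means to append a path of duration $\Delta$ and total increment $\omega$, filled in by a fresh independent Brownian bridge.

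The *leader* is the virtual learner that is advanced at iteration $i$ by $1/N$, with increment $\bar\xi_i=\frac1N\sum_k\xi_{k,i}$. Its clock at iteration zero is independent and uniform on $\{0,1/N,\dots,(N-1)/N\}$. Since $\bar\xi_i\sim\mathcal N(0,S/N)$, its history is Brownian.

Regard the leader's position as a field $\bar z$ that is constant across nodes. Then

$$\bar z=\mathsf P(\bar z+\Pi_{n+1}\xi-\mu f),\qquad f=\tfrac1N\nabla J(u),$$

where $u$ is the leader's position at its latest integer clock time. Convexity gives

$$\nabla J(u)^{\mathsf T}(e-\bar z)\le J(e)-J(u)+\nabla J(u)^{\mathsf T}(u-\bar z).$$

The Brownian increment in $\bar z-u$ is centered given $u$, so the last term has mean at most $\mu G$. Hence

$$\langle f,e-\bar z\rangle\le\frac{\mathcal E'-\mathcal E+\mu G}{N},\qquad\|f\|\le\frac{\sqrt G}N.\tag{11}$$

### A.2. Splitting the noise across time scales

For $0\le j\le n$, define

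$$\mathsf R_j=\sum_{t\ge1}(1-\gamma_j)^{t-1}\mathsf P^t.$$

The field $x=\mathsf R_jy$ is the unique solution of $x=\mathsf P((1-\gamma_j)x+y)$. The operator $\gamma_j\mathsf R_j$ is a convex combination of powers of $\mathsf P$, so it increases neither $\|\cdot\|$ nor $\mathcal J$.

On fields whose sum over the nodes is zero, also define $\mathsf R_\infty=\sum_{t\ge1}\mathsf P^t$. All these operators commute with each other and with the $\Pi_j$, which act on the node index. They satisfy

$$\mathsf R_l=\mathsf R_j\big(I+(\gamma_j-\gamma_l)\mathsf R_l\big),\qquad\mathsf R_\infty=\mathsf R_j(I+\gamma_j\mathsf R_\infty).\tag{12}$$

Let $\alpha_l=2^{l/2}d_l/\Phi$, so that $\sum_{l=0}^n\alpha_l=1$. For $j\le l\le n$, put $\alpha_{j,l}=\alpha_l\prod_{0\le t<j}(1-\gamma_l/\gamma_t)$. Define

$$\mathsf F_j=\sum_{l=j}^n\alpha_{j,l}\mathsf R_l,\qquad s_j=\sum_{l=j}^n\alpha_{j,l}\le1,\qquad\mathsf F_{n+1}=0.$$

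By (12), $\mathsf F_j=\mathsf R_j(s_jI+\gamma_j\mathsf F_{j+1})$. Now introduce the fields

$$Y^j=\bar z+\mathsf R_\infty(\Pi_j-\Pi_{n+1})\xi+\mathsf F_j\Pi_j\xi,$$

$$\xi^j=(1+s_j)\Pi_j\xi+\gamma_j(\mathsf R_\infty+\mathsf F_{j+1})(\Pi_j-\Pi_{j+1})\xi.$$

Using these identities and $\bar z=\mathsf R_j(\gamma_j\bar z+\Pi_{n+1}\xi-\mu f)$, we obtain

$$Y^j=\mathsf R_j\big(\gamma_jY^{j+1}+\xi^j-\mu f\big),\qquad Y^{n+1}=\bar z.\tag{13}$$

**Lemma 2.** *There are fields $\omega^j$, $0\le j\le n$, each equal to $\xi^j$ plus its own independent centered Gaussian field, such that:*

1. *$\omega^j$ is independent over time, and $\omega^j_{k,i}\sim\mathcal N(0,36d_jS)$;*
2. *$\omega^j_i$ is uncorrelated with $\bar\xi_{i'}$ and with $\omega^{j'}_{i'}$ whenever $i'<i$ and $j'>j$.*

*Proof.* In an orthonormal eigenbasis of $A$, the modes of $\xi$ are independent white sequences with covariance $S$. In each mode in the range of $\Pi_j$, the field $\xi^j$ is a scalar causal filter applied to that mode of $\xi$. The other modes of $\xi^j$ vanish.

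On the range of $\Pi_j-\Pi_{j+1}$, the eigenvalues have modulus below $1-\gamma_{j+1}$. There, $\mathsf R_\infty$ and every $\mathsf R_l$ have gain at most $1/\gamma_{j+1}$. So each transfer function $H$ satisfies $|H|\le2+2\gamma_j/\gamma_{j+1}=6$.

In each mode in the range of $\Pi_j$, add an independent stationary Gaussian sequence with spectrum $(36-|H|^2)S$. The result is independent over time and has covariance $36(\Pi_j)_{kk}S$ at node $k$. Adding further independent noise with covariance $36(d_j-(\Pi_j)_{kk})S$ proves the first claim.

For the second claim, $\xi^j_i$ depends only on $\xi_i$ and on the field $(\Pi_j-\Pi_{j+1})\xi$. Both $\bar\xi_{i'}$ and $\xi^{j'}_{i'}$ depend only on values of $\Pi_{j+1}\xi$ before time $i$. These two collections are independent. ∎

### A.3. A comparison field with small risk

Give each node one virtual learner at every level $j=0,\dots,n$. At level $n+1$, every node holds the leader. Iteration $i$ updates level $j\le n$ in three steps, with all random choices independent.

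1. With probability $\gamma_j$, node $\ell$ replaces its level-$j$ learner by a copy of the level-$(j+1)$ learner it held at the start of the iteration.
2. Node $\ell$ advances this learner by $36d_j$ with increment $\omega^j_{\ell,i}$.
3. Each node $k$ chooses $\ell$ with probability $a_{\ell k}$ and takes a copy of the advanced learner at $\ell$.

Traced backward, every line of ancestry reaches the leader in finite time almost surely. The construction therefore defines a stationary system.

Condition on the leader's clock and on the choices in steps 1 and 3. Along a line of ancestry, each iteration contributes one increment, and the level never increases with time. These increments are jointly Gaussian and, by Lemma 2, uncorrelated. Each has covariance $S$ times its duration. Thus every learner has a Brownian history, and (9) and (10) apply to it.

Let $p^j$ be the conditional expectation of the level-$j$ positions, given the entire field $\xi$ and all the leader's randomness. Taking conditional expectations in the three steps gives

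$$p^j=\mathsf R_j\big(\gamma_jp^{j+1}+\xi^j-\mu F^j\big),\qquad p^{n+1}=\bar z,\tag{14}$$

where $\|F^j\|\le36d_j\sqrt G$ by (9). By Jensen's inequality and (10),

$$\mathcal J(p^0)\le(1+\mu L)^2\mathcal E.\tag{15}$$

Subtract (14) from (13) and iterate over the levels. The noise cancels, leaving

$$Y^0-p^0=\mu\sum_{j=0}^n\mathsf R_j\psi_j,\qquad\psi_j=\Big(\prod_{l<j}\gamma_l\mathsf R_l\Big)(F^j-f).\tag{16}$$

Since $d_j\ge1/N$, we have $\|\psi_j\|\le37d_j\sqrt G$.

### A.4. Completing the proof of Theorem 1

Let $z=\bar z+\mathsf R_\infty(I-\Pi_{n+1})\xi$. Then $z=\mathsf P(z-\mu f+\xi)$. The field $z-\bar z$ sums to zero over the nodes, so it is orthogonal to $f$. Lemma 1 with $\eta=0$ and (11) give

$$\langle g,e-z\rangle\le\frac{\mathcal E'-\mathcal E}N+\mu\|g\|^2+2\mu G.\tag{17}$$

By definition, $Y^0=z+\sum_j\alpha_j\mathsf R_j\xi$. By (3), $e-\gamma_j\mathsf R_je=\mathsf R_j(\xi-\mu g)$. Combining these with (16) yields

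$$(e-p^0)+\sum_j\alpha_j(e-\gamma_j\mathsf R_je)=(e-z)+\mu\sum_j\mathsf R_j(\psi_j-\alpha_jg).$$

Take the inner product with $g$. By (5), every term $\langle g,e-\gamma_j\mathsf R_je\rangle$ is non-negative. Using (5) and (15) for the first term, we get

$$\mathcal E'-(1+\mu L)^2\mathcal E\le\langle g,e-z\rangle+\mu\sum_j\langle g,\mathsf R_j(\psi_j-\alpha_jg)\rangle.\tag{18}$$

Fix $j$, and put $y=\psi_j-\alpha_jg$ and $x=\mathsf R_jy$. Then $\|x\|\le\|(1-\gamma_j)x+y\|$, which implies

$$\langle x,y\rangle\ge\gamma_j\|x\|^2-2\|y\|^2.$$

For $j\ge1$ this follows by expanding the square, since $1-\gamma_j\ge1/2$. For $j=0$ it follows from $\|x\|\le\|y\|$. Consequently,

$$\alpha_j\langle g,x\rangle=\langle\psi_j,x\rangle-\langle y,x\rangle\le\frac{\|\psi_j\|^2}{4\gamma_j}+2\|y\|^2\le\frac{5\|\psi_j\|^2}{\gamma_j}+4\alpha_j^2\|g\|^2.$$

Our choice of weights gives $\sum_jd_j^2/(\alpha_j\gamma_j)=\Phi^2$. So the sum in (18) is at most $5\cdot37^2\,\Phi^2G+4\|g\|^2$.

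Insert (17), $\|g\|^2\le2L\mathcal E'$ and $G=2L\mathcal E$. Since $\Phi\ge1$,

$$\Big(1-\frac1N-10\mu L\Big)(\mathcal E'-\mathcal E)\le C\mu L\Phi^2\mathcal E.$$

The coefficient on the left is at least $1/4$. This proves Theorem 1. ∎

## Appendix B. Risks for Which Cooperation Is Harmful

### B.1. The risk and a single learner

Fix $0<\mu<2/L$, and choose parameters

$$0<\delta<1,\qquad r\ge1,\qquad0<b\le1,\qquad0<h\le L/32.$$

Set $\lambda=h^2/(Lr^2)$ and $m=\lceil L/\lambda\rceil$. For $w=(x,y)\in\mathbb R^m\times\mathbb R^m$, define

$$\mathcal K=\{(x,y):\ \delta|x|/r+|y|\le1+\delta\},$$

$$J_0(w)=\frac\lambda2|w|^2+\frac{bh}2(|y|-1)_+^2+\frac L{32}\operatorname{dist}(w,\mathcal K)^2.$$

Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. So $J_0$ is $\lambda$-strongly convex and $L/8$-smooth.

The last two terms vanish near the origin. Convolve them with a smooth symmetric density of sufficiently small support. This gives a smooth risk $J$ with

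$$J(0)=0,\qquad\lambda I\le\nabla^2J\le\tfrac L8I,\qquad J_0\le J\le J_0+\lambda.$$

For any step-size $\mu'<2/L$, we have $\mu'\|g\|^2\le\mathcal J(e)/2$. In the setting of Lemma 1 with that step-size, (5) and (6) give

$$\tfrac12\mathcal J(e)\le\mathcal J(z)+\langle f,e-z\rangle+\mu'\|f\|^2+\frac{\|\mathsf P\eta\|^2}{2\mu'}.\tag{19}$$

We apply (19) with Gaussian fields $z$. Suppose the blocks of $z=(z_x,z_y)$ are centered isotropic Gaussian vectors with root-mean-square lengths $\rho_x$ and $\rho_y$. Let $z^*$ be obtained by rescaling the blocks to exactly these lengths, leaving a zero block unchanged. Then

$$\mathbb E|z_x-z_x^*|^2\le2\rho_x^2/m,\qquad\mathbb E|z_y-z_y^*|^2\le2\rho_y^2/m.\tag{20}$$

Indeed, $(|z_x|-\rho_x)^2\le(|z_x|^2-\rho_x^2)^2/\rho_x^2$, and $|z_x|^2$ has variance $2\rho_x^4/m$.

If $\rho_x\le r$ and $\delta\rho_x/r+\rho_y\le1+\delta$, then $z^*\in\mathcal K$. Using (20), $L/m\le\lambda$ and $\lambda r^2=h^2/L$, we find

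$$\mathbb EJ(z)\le bh(\rho_y-1)_+^2+5h^2/L.\tag{21}$$

Finally, put

$$a_x=\delta\mu h/r^2,\qquad a_y=\mu h,\qquad\nu_x=r^2a_x(2-a_x),\qquad\nu_y=a_y(2-a_y).$$

In both examples we choose $R_v$ and $Q$ so that

$$\mu^2R_v+Q=\tfrac1m\operatorname{diag}(\nu_xI_m,\nu_yI_m).\tag{22}$$

**Lemma 3.** *Under (22), $0<\mathrm{ER}_{\rm ind}(\mu)\le Ch^2/L$.*

*Proof.* Positivity holds because the perturbations are non-degenerate. Take $A=I$ and write $\mathcal E=\mathcal J(e)$. Let $z$ solve the linear recursion

$$z=\mathsf P(z-\mu f+\xi),\qquad f=h\,(\delta z_x/r^2,\ z_y).$$

Its blocks have root-mean-square lengths $r$ and $1$. Hence

$$\mathcal J(z)\le5h^2/L,\qquad\langle f,z\rangle=h(1+\delta),\qquad\mu\|f\|^2\le4h^2/L.$$

Define $f^*$ from $z^*$ in the same way. By (20), $\|f-f^*\|\le2h/\sqrt m$. The function $\delta|x|/r+|y|$ is $\sqrt2$-Lipschitz, so pointwise

$$f^{*\mathsf T}e\le h\big(\delta|e_x|/r+|e_y|\big)\le h(1+\delta)+\sqrt2\,h\operatorname{dist}(e,\mathcal K).$$

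It follows that

$$\langle f,e-z\rangle\le\sqrt2\,h\sqrt{\frac{32\mathcal E}L}+\frac{2h}{\sqrt m}\sqrt{\frac{2\mathcal E}\lambda}\le11h\sqrt{\frac{\mathcal E}L}.$$

Now (19) reads $\mathcal E/2\le9h^2/L+11h\sqrt{\mathcal E/L}$, which proves the lemma. ∎

### B.2. Unequal noise reduction

**Lemma 4.** *Assume (22), and run ATC with a step-size $\mu'\le2\mu$ such that $\mu'<2/L$. Let $0\le\epsilon<1$, $\vartheta\ge0$ and $\rho=1+(1-\epsilon)\delta$. Define $a\in(0,1)$ by*

$$a(2-a)\rho^2=b\nu_y.\tag{23}$$

*Suppose that $z$, $\eta$ and $f=(0,az_y/\mu')$ satisfy the hypothesis of Lemma 1. Suppose also that at every node the blocks of $z$ are centered isotropic Gaussian vectors, and that*

$$\mathbb E|z_x|^2\le\epsilon^2r^2,\quad\mathbb E|z_y|^2\le\rho^2,\quad\|z_y\|^2\ge(1-\epsilon)\rho^2,\quad\|\mathsf P\eta\|^2\le\vartheta b\nu_x.\tag{24}$$

*Put*

$$D=(1-\epsilon)\rho-1-\rho\delta(2\delta+\vartheta),\qquad\chi=\frac h{bL}.$$

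*If $D>0$ and $\chi\le cD$, then $\mathrm{ER}_{\rm ATC}(\mu')\ge cD^2\chi^{-1}\,\mathrm{ER}_{\rm ind}(\mu)$.*

*Proof.* Let $X=\sqrt{2\mathcal J(e)/(bh)}$. The second term of $J_0$ gives $\|e_y\|\le1+X$. Therefore

$$\langle z_y,e_y-z_y\rangle\le\rho(1+X)-(1-\epsilon)\rho^2.$$

By (21), $\mathcal J(z)\le bh(\delta^2+5\chi)$. Multiply (19) by $\mu'$, discard its non-negative left side, and use $\nu_x\le2\delta\mu h$. This gives

$$a\rho\big[(1-\epsilon)\rho-1-X\big]\le\mu bh\,(2\delta^2+10\chi+\vartheta\delta)+a^2\rho^2.$$

By (23), $a\le\mu h\le2\chi$ and $a\rho^2=\mu bh\,(1+O(\chi))$. Also, $D>0$ forces $\vartheta<1$. Dividing by $a\rho$ yields $X\ge D-O(\chi)\ge D/2$.

Thus $\mathcal J(e)\ge bhD^2/8$, and Lemma 3 completes the proof. ∎

### B.3. Proof of Theorem 2

Take $\delta=0.1$ and $\epsilon=0.01$, so that $\rho=1.099$. Choose $j$ attaining $\Psi$, and put $a=400\gamma_j$. The hypothesis makes $\Psi$ large, and $\gamma_j\le1/\Psi$, so $a<1$. Define

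$$b_k=a(2-a)\sum_{t\ge1}(1-a)^{2t-2}(A^{2t})_{kk}\le1,\qquad b=\max_kb_k,\qquad\bar b=\frac1N\sum_kb_k.$$

An eigenvalue $\beta$ with $|\beta|\ge1-\gamma_j$ satisfies $\beta^{2t}\ge1-2t\gamma_j$. Its contribution to $N\bar b$ is therefore at least $1-2\gamma_j/(a(2-a))\ge0.995$. The other contributions are non-negative, so

$$\bar b\ge0.995\operatorname{rank}(\Pi_j)/N\ge1.99/N.$$

If $A$ is vertex-transitive, then $b=\bar b$ and $\operatorname{rank}(\Pi_j)/N=d_j$. For the star, $\operatorname{rank}(\Pi_j)\ge N-1$, and $N\ge\Psi$ is large, so $\bar b\ge0.99$. In both cases,

$$\bar b\ge0.99\,b,\qquad b\ge0.99\,d_j,\qquad\frac1{Nb}\le0.51.\tag{25}$$

Choose $h$ so that (23) holds, taking the smaller root of $\mu h(2-\mu h)=a(2-a)\rho^2/b$. The right side is $O(\gamma_j/d_j)=O(1/\Psi)$, so this root exists. It satisfies

$$\chi=\frac h{bL}=O\Big(\frac{\gamma_j}{\mu Ld_j^2}\Big)=O\Big(\frac1{\mu L\Psi}\Big).$$

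In particular, $h\le L/32$. Take $Q=0$, define $R_v$ by (22), and let $\mu'=\mu$. With $\mathsf R_\infty$ as in Appendix A.2, set

$$z_x=\mathsf R_\infty(I-\Pi_{n+1})\xi_x,\qquad z_y=\mathsf P\big((1-a)z_y+\xi_y\big),\qquad\eta=(\Pi_{n+1}\xi_x,\,0).$$

At node $k$ we have $\mathbb E|z_y|^2=\rho^2b_k/b$. We also have $\|\mathsf P\eta\|^2=\nu_x/N$. Finally,

$$\mathbb E|z_x|^2\le\frac{\nu_x}{1-\sigma}\le\frac{2\delta\mu h}{1-\sigma}.$$

The last bound does not depend on $r$, so we can choose $r$ large enough that it is at most $\epsilon^2r^2$.

By (25), all conditions in (24) now hold with $\vartheta=0.51$. These values give

$$D=0.99\cdot1.099-1-0.1099\cdot0.71>0.009.$$

Lemma 4 and (4) prove the theorem. ∎

### B.4. Proof of Theorem 3(a)

Take $r=b=1$ and $h=L/\sqrt\kappa$. Then $\lambda=L/\kappa$, $m=\lceil\kappa\rceil$ and $\chi=\kappa^{-1/2}$. Place the gradient noise in the first block and the drift in the second:

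$$R_v=\operatorname{diag}\Big(\frac{\nu_x}{m\mu^2}I_m,\,0\Big),\qquad Q=\operatorname{diag}\Big(0,\,\frac{\nu_y}mI_m\Big).$$

First let $\mu'\le(1+\delta)\mu$ and $\mu'<2/L$. Take $\epsilon=0$, define $a$ by (23), and set

$$z_x=0,\qquad z_y=\mathsf P\big((1-a)z_y+\xi_y\big),\qquad\eta=(\xi_x,0).$$

The perturbation $\xi_y$ is the same at all nodes and does not depend on $\mu'$. Hence $\mathbb E|z_y|^2=\rho^2$ at every node. The gradient noises are independent across nodes, so

$$\|\mathsf P\eta\|^2=\Big(\frac{\mu'}\mu\Big)^2\nu_x\cdot\frac1N\sum_{\ell,k}a_{\ell k}^2\le\theta(1+\delta)^2\nu_x.$$

Thus (24) holds with $\vartheta=\theta(1+\delta)^2$, and

$$D=\delta\big[1-(1+\delta)\big(2\delta+\theta(1+\delta)^2\big)\big].$$

Choose $\delta$, depending only on $\theta$, so that $D>0$. For large $\kappa$, Lemma 4 and (4) give (8).

To cover $\mu'\ge2/L$, append one scalar coordinate $u$ with risk $Lu^2/2$, no gradient noise, and an independent drift of small positive variance. This coordinate evolves separately from the others. Choose its drift variance so that it adds at most $h^2/L$ to $\mathrm{ER}_{\rm ind}(\mu)$. The preceding bounds then persist, with a smaller $c$.

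Under ATC or CTA, each iteration multiplies the network average of the error in this coordinate by $1-\mu'L$ and adds an independent drift increment. If $\mu'\ge2/L$, its variance diverges, so both excess-risks are infinite.

This proves (8) for all $\mu'\le(1+\delta)\mu$ and for all $\mu'\ge2/L$. When $\mu=2/((1+\delta)L)$, these two ranges cover every positive step-size. ∎
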